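# On the Crossover from Brownian to Lévy Dynamics in SGD for Smooth Homogeneous Classifiers with Small Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-tailed theory of stochastic gradient descent (SGD) postulates that gradient noise is $\alpha$-stable. It leaves open why noise that is Gaussian early in training should later become heavy-tailed. We derive such a crossover for smooth homogeneous networks trained with the logistic loss. The inputs are finitely many points perturbed by fresh Gaussian noise of size $\sigma\to0$, and the step-size and batch size are arbitrary and fixed.

We first give geometric criteria under which the fluctuations of SGD around a trimmed gradient descent converge, along subsequences, to a linear stochastic differential equation (SDE) driven by Brownian motion or by stable jumps. We then follow the runs whose noiseless counterpart separates the data with a positive normalized margin and unbounded weights. These runs pass through the Brownian regime. Provided that the decision boundary does not degenerate, they later reach the stable regime, with tail-indices below any prescribed number larger than one.

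For networks that are affine in the input, this proviso is unnecessary and the tail-index is explicit. The crossover occurs near iteration $(\text{test error})^{-16/25}$, after which $\alpha$ sweeps from $2$ to $1$. For logistic regression on separable points, this holds for every initialization.

## 1 Introduction

### 1.1 Context and motivation

Let $(c_j,y_j)\in\mathbb R^p\times\{\pm1\}$, $j\le n$, be a data set containing both labels, which we call the *clean data*. Let $h(w,x)$ be a network with weights $w\in\mathbb R^d$. A sample is a pair $z=(j,v)$, where $j$ is uniform and $v\sim\mathcal N(0,\sigma^2I)$ is independent of $j$. Its margin and the population loss are
$$m(w,z)=y_j\,h(w,c_j+v),\qquad f(w)=\mathbb E\,\ell(m(w,z)),\qquad \ell(t)=\log(1+e^{-t}).$$
With $G=-\ell'$, step-size $\eta$ and batch size $b$, SGD is the recursion
$$w^{k+1}=w^k+\frac{\eta}{b}\sum_{i=1}^bG\big(m(w^k,z_{k,i})\big)\nabla_w m(w^k,z_{k,i}),\tag{1}$$
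where the $z_{k,i}$ are independent samples. This is one-pass SGD on a Gaussian mixture or, equivalently, SGD on a finite data set with Gaussian augmentation.

Şimşekli et al. (2019) proposed to model SGD by an SDE with $\alpha$-stable noise. They observed gradient noise that looks Gaussian at initialization and heavy-tailed afterwards, and they reported tail-indices near one that hardly depend on the batch size. Their open problems include finding the mechanism, locating the crossover between the two regimes, and understanding a tail-index that depends on the state. Panigrahi et al. (2019) disputed the estimator behind those numbers. At intermediate batch sizes, however, they too found Gaussian noise early in training and non-Gaussian noise later.

The existing theory follows two main routes.

- The first assumes gradients of infinite variance and deduces stable limits (Wang et al., 2021; Glowacki et al., 2026).
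- The second obtains power laws from multiplicative noise, either in the stationary distribution (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021) or in loss spikes (Gess and Heydecker, 2026). This requires expanding steps, and the exponent depends on the step-size.

In (1), the stochastic gradients have moments of all orders and $\eta$ may be as small as we like, so a different mechanism is needed.

### 1.2 Proposed framework

The gradient of a confidently classified sample has size about $e^{-m}$. As the weights grow, the spread of the margins grows, and the accumulated noise becomes a sum of widely dispersed exponentials.

Such sums are familiar from the random energy model (Derrida, 1981). Their fluctuations are Gaussian or stable, depending on how the number of terms compares with their spread (Bovier et al., 2002; Ben Arous et al., 2005). We take this idea from that literature, which is the closest earlier mathematical work.

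There, the number of terms and their spread are free parameters. In SGD, the first is the training time and the second is produced by training. The question is therefore which regime the dynamics selects. We study it as
$$N:=\sigma^{-2}\to\infty,$$
with the network, the clean data, $\eta$ and $b$ fixed, over a number of iterations that is exponential in $N$.

### 1.3 Contributions

For smooth homogeneous networks in this limit, we prove the following.

- **The driving noise (Theorem 1).** We identify two sets of weights, called Gaussian and stable. From these weights, the fluctuations of SGD have subsequential limits that solve a linear SDE with Brownian or stable noise, respectively. The tail-index is computed from a worst-case input perturbation.
- **The crossover (Theorem 2).** A run that satisfies a separation condition visits the Gaussian set. If its decision boundary does not degenerate, it later visits the stable set, with tail-indices below any prescribed number larger than one.
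- **An explicit law (Theorem 3).** For networks affine in the input, and under the separation condition, the stable regime starts when $\lambda=\log k/\log(1/\text{test error})$ passes $16/25$. In that regime the limiting tail-index is $(1+\sqrt{1-\lambda})/\sqrt\lambda$.

Our control of the trajectory adapts the margin argument of Lyu and Li (2020) to noisy inputs and stochastic steps. Our separation condition is modeled on that of Schechtman and Schreuder (2025).

Section 2 defines the two regimes, Section 3 gives the SDE limits, and Section 4 follows the training trajectory. Section 5 discusses limitations and open problems. The proofs are in the appendices.

## 2 Hard Examples and the Tail-Index

We make the following assumption throughout.

**A1.** *There is $L\ge1$ such that $h(tw,x)=t^Lh(w,x)$ for $t>0$. The function $h$ is $C^1$, and it is $C^2$ on $\{w\ne0\}$. For $|w|=1$, its derivatives of order at most two are bounded by a polynomial in $|x|$.*

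This covers logistic regression, deep linear networks, and deep networks with activation $t\mapsto t_+^3$ and biases only in the first layer. It also covers normalized networks $|w|^LH(w/|w|,x)$ with $L>1$ and a smooth architecture $H$, such as a tanh network. It excludes ReLU.

We rescale the weights as $\theta=N^{-1/L}w$, so that $m(w,z)=Nm(\theta,z)$. A sample has density proportional to $e^{-Na(z)}$, where $a(z)=|v|^2/2$. Writing $m=m(\theta,z)$, define
$$s(\theta)=\min_z\,(a+m_+),\qquad \Delta(\theta)=\min_{a\le s(\theta)}m,\qquad q(\theta)=\min_{a\le s(\theta)}(a+2m).\tag{2}$$
These functions are continuous. The midpoint of two oppositely labeled points has a nonpositive margin for one of them. Hence $s\le\bar s:=\min_{y_i\ne y_j}|c_i-c_j|^2/8$.

The three quantities have simple meanings. The loss is about $e^{-Ns}$, and SGD needs about $e^{Ns}$ steps to reduce it by a constant factor. During that time it sees samples from the ball $\{a\le s\}$. The smallest margin in this ball is $N\Delta$, and the second moment of the gradients from this ball is about $e^{-Nq}$.

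We call $\theta$ *confident* if $\Delta(\theta)>0$. In that case, every minimizer $z$ of $a+m_+$ lies in the ball and so has $m\ge\Delta$. Consequently,
$$0<\Delta\le s,\qquad s+\Delta\le q\le s+2\Delta,\qquad q\le 2s-a(z).\tag{3}$$

**Definition.** A confident $\theta$ is *Gaussian* if $q<s+2\Delta$. It is *stable* if $\langle v,v+2\nabla_vm\rangle<0$ at every minimizer in the definition of $q$.

Suppose that $\theta$ is stable. Then no minimizer for $q$ is interior to the ball, so $q=s+2\Delta$. These minimizers therefore coincide with the minimizers of $m$ over the ball. We call them the *hardest examples* and denote their set by $Z$. The Lagrange condition on $Z$ reads $\nabla_vm=-v/\alpha(z)$, where
$$\alpha(z)=\frac{|v|}{|\nabla_vm(\theta,z)|}\in(0,2).\tag{4}$$
We call these numbers the *tail-indices* of $\theta$. A confident point that is neither Gaussian nor stable is a tie between the two cases.

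## 3 SGD as a Brownian- or Lévy-Driven SDE

Let $\theta_N\to\theta$, and start (1) at $w^0=N^{1/L}\theta_N$. Set
$$f_N=f(w^0),\qquad T=\big(\eta N^{2-2/L}f_N\big)^{-1},\qquad B=bT,\qquad Y^k=N(\theta^k-\theta_N).$$
One unit of time will consist of $T$ steps, which use $B$ samples. A change of order one in $Y$ changes the logits by order one.

As in the generalized central limit theorem, we center by a truncated mean. Define
$$\Delta_N=\inf\{t:\mathbb P(m(\theta_N,z)\le t)\ge1/B\},\qquad \mathcal K_N=\{a\le\bar s+1,\ m(\theta_N,z)\ge\Delta_N\}.$$
Let $\bar Y^k$ denote, in the same coordinates, gradient descent from $w^0$ with step-size $\eta$ on the *trimmed loss* $\mathbb E[\ell(m(w,z));\mathcal K_N]$. Trimming discards a fraction $O(1/B)$ of the population. Finally, let $g(z)=\nabla_\theta m(\theta,z)$.

**Theorem 1.** *Assume A1, and let $\theta$ be Gaussian or stable. There are scales*
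$$\varepsilon_N=e^{-N(q-s)/2+o(N)}\to0$$
*such that every sequence $N\to\infty$ has a subsequence along which the following holds.*

*There are probability measures $\nu$ and $\mu$, supported on the minimizers for $s$ and for $q$ respectively. With $F(Y)=\int e^{-\langle Y,g\rangle}d\nu$, the path $\bar Y^{\lfloor tT\rfloor}$ converges to the gradient flow $\bar Y_t$ of $F$ started at $0$. The process $(Y^{\lfloor tT\rfloor}-\bar Y^{\lfloor tT\rfloor})/\varepsilon_N$ converges in law, in the Skorokhod $J_1$ topology, to the solution of*
$$dX_t=-\nabla^2F(\bar Y_t)X_t\,dt+d\xi_t,\qquad X_0=0.\tag{5}$$

*(i) If $\theta$ is Gaussian, then $d\xi_t=\Sigma(\bar Y_t)^{1/2}dW_t$ for a Brownian motion $W$, where*
$$\Sigma(Y)=\int e^{-2\langle Y,g\rangle}gg^\top d\mu-c_0\nabla F(Y)\nabla F(Y)^\top.$$
*Here $c_0\in[0,1]$, and $c_0=0$ unless $\nabla_xh(\theta,c_j)=0$ for some $j$.*

*(ii) If $\theta$ is stable, then*
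$$\xi_t=\int_0^t\!\!\int u\,e^{-\langle\bar Y_r,g(z)\rangle}g(z)\,\big(\mathcal P-\mathbf 1_{\{u\le1\}}\Lambda\big)(dr,du,dz),$$
*where $\mathcal P$ is a Poisson measure on $(0,\infty)^2\times Z$ with intensity*
$$\Lambda(dr,du,dz)=dr\;\alpha(z)u^{-1-\alpha(z)}du\;\mu(dz).$$

**The form of the noise.** In case (ii), Euler's identity gives $\langle\theta,g\rangle=L\Delta>0$ on $Z$, so the noise does not vanish. If there is a single hardest example, (5) becomes
$$dX_t=-\nabla^2F(\bar Y_t)X_t\,dt+e^{-\langle\bar Y_t,g\rangle}g\;d\mathrm L^\alpha_t,$$
where $\mathrm L^\alpha$ is an $\alpha$-stable Lévy motion with positive jumps. This is a linearized, small-noise Lévy-driven SDE. Unlike the noise postulated by Şimşekli et al. (2019), it is skewed and its coordinates are dependent. If several hardest examples have different indices, their stable noises are superposed.

**Why matching the covariance fails.** At a stable $\theta$, there are points just outside the ball with $a+2m<q$, $m>0$ and $g\neq0$. By the Laplace principle and $q\le2s$, the noise accumulated over $T$ steps at frozen weights has standard deviation at least $e^{cN}\varepsilon_N$ for some $c>0$. A Brownian model with the true covariance thus overstates the typical noise by an exponential factor. The variance is finite, but it comes from samples that SGD does not see.

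## 4 The Tail-Index along the Training Trajectory

### 4.1 General networks

Fix $w^0$. Let $\hat w^k$ be the noiseless run, that is, (1) with $\sigma=0$ and the same indices $j$. Write $m_*(w)=\min_jy_jh(w,c_j)$. For $\gamma>0$, define the *separation event*
$$\mathcal E_\gamma=\Big\{\sup\big\{|\hat w^k|:\ m_*(\hat w^k)>\gamma|\hat w^k|^L\big\}=\infty\Big\}.$$
We say that a statement holds *with high probability on $\mathcal E_\gamma$* if the probability that $\mathcal E_\gamma$ occurs and the statement fails tends to zero.

We call $\theta$ *$\kappa$-regular* if $|m|+|\nabla_vm|\ge\kappa|\theta|^L$ on the ball $\{a\le s(\theta)\}$. For small $\kappa$, this fails only if the network with weights $\theta/|\theta|$ and its input gradient nearly vanish at the same point. That is what we mean by a degenerating decision boundary.

**Theorem 2.** *Assume A1, and fix $w^0,\eta,b$ and $\gamma>0$. There is $s_0>0$ with the following property. For each $\delta\in(0,s_0)$ there are $c>0$ and a stopping time $\tau$ such that, with high probability on $\mathcal E_\gamma$, we have $e^{s_0N}<\tau<\infty$ and:*

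*(i) For $e^{\delta N}\le k<\tau$, the iterate $\theta^k$ lies in a fixed compact set of confident points, and $f(w^k)=k^{-1+o(1)}$ uniformly.*

*(ii) For $e^{\delta N}\le k\le e^{s_0N}$, it lies in a fixed compact set of Gaussian points.*

*(iii) For $\tau e^{-cN}\le k<\tau$, we have $\delta\le\Delta(\theta^k)\le2\delta$.*

*Moreover, for each $\kappa>0$ there are $\delta_\kappa,C_\kappa>0$ such that, if $\delta\le\delta_\kappa$, the $\kappa$-regular iterates in (iii) lie in a fixed compact set of stable points, and all their tail-indices satisfy*
$$\alpha\le1+C_\kappa\sqrt\delta.$$

Since SGD is a Markov chain and these sets are compact, Theorem 1 describes all subsequential limits of its fluctuations from the states in (ii) and from the $\kappa$-regular states in (iii). The window in (iii) contains all but an exponentially small fraction of the first $\tau$ iterations.

**The role of regularity.** Some such condition is necessary. Take $h(w,x)=wx^3$ and $c_j=y_j=\pm1$. When $s\ge s_0$, a small $\Delta$ forces $\theta$ to be large. In the variable $t=\theta^{1/2}y_jx$, the relevant edge of the ball then tends to $2/(3\sqrt3)$. The minimizer of $a+2m$ tends to the larger value $1/\sqrt6$, which is inside the ball. All large $\theta$ are therefore Gaussian.

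### 4.2 Networks that are affine in the input

This class includes logistic regression and deep linear networks, whether fully connected, diagonal or convolutional. Let $\operatorname{err}(w)=\mathbb P(m(w,z)\le0)$ be the test error, and put
$$\lambda_k=\frac{\log k}{\log(1/\operatorname{err}(w^k))}.$$

**Theorem 3.** *In the setting of Theorem 2, suppose that $h(w,\cdot)$ is affine. Let $\epsilon\in(0,1/4)$, and take $\delta$ small enough. With high probability on $\mathcal E_\gamma$, the following hold uniformly for $e^{\delta N}\le k<\tau$.*

*(i) The sequence $\lambda_k$ starts below $\epsilon$, ends above $1-\epsilon$, and has increments $o(1)$.*

*(ii) If $\lambda_k\le16/25-\epsilon$, then $\theta^k$ is Gaussian.*

*(iii) If $\lambda_k\ge16/25+\epsilon$, then $\theta^k$ is stable and has a single tail-index $\alpha_k$. It satisfies*
$$\alpha_k=\frac{1+\sqrt{1-\lambda_k}}{\sqrt{\lambda_k}}+o(1),\qquad \frac{\log\operatorname{err}(w^k)}{\log f(w^k)}=\frac14\Big(\alpha_k+\frac1{\alpha_k}\Big)^2+o(1).\tag{6}$$

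*For logistic regression on linearly separable clean data, and for every $w^0$, $\eta$ and $b$, there is $\gamma>0$ with $\mathbb P(\mathcal E_\gamma)=1$.*

**Tail-index versus problem parameters.** The laws in (6) do not involve the step-size, the batch size, the depth or the dimension. The limiting index equals $2$ at $\lambda=16/25$ and decreases to $1$ as $\lambda\to1$. In this class, it approaches one as the loss and the test error become equal on the logarithmic scale.

## 5 Conclusion and Open Problems

For smooth homogeneous classifiers with small Gaussian input noise, and under the stated separation and regularity conditions, training moves SGD from Brownian to stable fluctuations. Neither heavy-tailed data nor a large step-size is needed.

Our tail-index describes the noise accumulated over the time scale on which the loss changes. It is not the statistic, pooled over coordinates, that Şimşekli et al. (2019) measured, and we do not claim to explain their numerical values. Three questions remain open.

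- Our analysis stops while $\Delta$ is positive, so the jumps in (5) are exponentially small. Whether later jumps move SGD between basins is not settled here.
- For ReLU networks, a hardest example may lie on a kink, which should change the drift in (5).
- It would be useful to find nonlinear architectures for which $\kappa$-regularity holds automatically along training.

## Appendix A. Proof of Theorem 1

We use the Laplace principle in the following form. Let $\theta_N\to\theta$, let $\psi$ be continuous, and let $V$ be a bounded Borel set. Then the limit points of $N^{-1}\log\mathbb E[e^{-N\psi(\theta_N,z)};V]$ lie between $-\inf_{V^\circ}(a+\psi)$ and $-\inf_{\bar V}(a+\psi)$.

The region $a>A$ contributes at most $e^{-NA+o(N)}$ to the expectation of any function that is polynomially bounded in $N$ and $v$. We also use
$$\tfrac12e^{-t_+}\le G(t)\le\ell(t)\le(1+|t|)e^{-t_+},\qquad 0\le\ell''\le\ell.$$
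It follows that $f_N=e^{-Ns+o(N)}$, $B=e^{Ns+o(N)}$ and $Bf_N=e^{o(N)}$. We work on a fixed interval $[0,t_0]$ and pass to subsequences as needed.

**Step 1: the reference path.** For $\epsilon>0$, the infimum of $a$ over $\{m\le\Delta-\epsilon\}$ exceeds $s$, while $\{m<\Delta+\epsilon\}$ contains points with $a<s$. Hence $\Delta_N\to\Delta$.

Choose a small $\delta>0$ such that $m>\Delta/2$ on $Q=\{a\le s+\delta\}$. With probability tending to one, all samples up to time $t_0T$ lie in $Q$.

The recursions are
$$Y^{k+1}=Y^k+\sum_i\Gamma(Y^k,z_{k,i}),\qquad \bar Y^{k+1}=\bar Y^k+b\,\mathbb E[\Gamma(\bar Y^k,z);\mathcal K_N],$$
where
$$\Gamma(Y,z)=\frac{G\big(Nm(\theta_N+Y/N,z)\big)\,\nabla_\theta m(\theta_N+Y/N,z)}{Bf_N}.$$
Put $\omega(z)=e^{-Nm(\theta_N,z)}/(Bf_N)$. The functions $\ell$, $G$ and $\ell''$ are all asymptotic to $e^{-t}$ as $t\to\infty$. Therefore, uniformly for bounded $Y$ and $z\in Q\cup\mathcal K_N$,
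$$\Gamma=\omega\big(e^{-\langle Y,g\rangle}g+o(1)\big),\qquad -\nabla_Y\Gamma=\omega\big(e^{-\langle Y,g\rangle}gg^\top+o(1)\big).\tag{7}$$

The probability measures $\nu_N=f_N^{-1}\ell(Nm(\theta_N,\cdot))\,\mathbb P$ concentrate on the minimizers of $a+m_+$. Let $\nu$ be a limit. We have $\nu_N(Q^c)\to0$ and
$$\nu_N(Q\setminus\mathcal K_N)\le e^{-N\Delta/2}/(Bf_N)\to0.$$
Thus $B\omega\mathbf 1_Q\mathbb P$ and $B\omega\mathbf 1_{\mathcal K_N}\mathbb P$ both converge to $\nu$. By (7), $B\,\mathbb E[\Gamma(Y,z);\mathcal K_N]\to-\nabla F(Y)$ locally uniformly. Since $F$ is smooth and convex, its gradient flow exists for all positive times, and the Euler scheme $\bar Y^{\lfloor tT\rfloor}$ converges uniformly to it.

In the next two steps we choose $\varepsilon_N$ and prove that the following process, which has independent increments, converges to $\xi$:
$$\xi^N_t=\frac1{\varepsilon_N}\sum_{k<\lfloor tT\rfloor}\sum_{i}\Big(\Gamma(\bar Y^k,z_{k,i})-\mathbb E[\Gamma(\bar Y^k,z);\mathcal K_N]\Big).$$

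**Step 2: the Gaussian case.** Set $\varepsilon_N^2=B\,\mathbb E[\omega^2;\mathcal K_N]$.

Points of $\mathcal K_N$ with $a>s$ satisfy $a+2m\ge s+2\Delta-o(1)$, and $s+2\Delta>q$. A minimizer for $q$ has $a<s$, so trimming removes a vanishing fraction of the probability of any small neighborhood of it. The Laplace principle therefore gives $\varepsilon_N^2=e^{N(s-q)+o(N)}$. It also shows that the probability measures proportional to $\omega^2\mathbf 1_{\mathcal K_N}\mathbb P$ have a limit $\mu$ supported on the minimizers for $q$.

Since $\Delta>(q-s)/2$, we may decrease $\delta$ so that $\sup_{Q\cup\mathcal K_N}\omega/\varepsilon_N\to0$. There are $O_{\mathbb P}(1)$ samples outside $\mathcal K_N$, and so they contribute $o_{\mathbb P}(1)$ to $\xi^N$.

The remaining summands are independent, centered and uniformly $o(1)$. By (7), their accumulated covariance tends to $\int_0^t\Sigma(\bar Y_r)dr$, with $c_0=\lim(B\varepsilon_N^2)^{-1}$. The functional Lindeberg theorem gives $\xi^N\Rightarrow\xi$.

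By Cauchy–Schwarz, $B\varepsilon_N^2\ge(\mathbb E[B\omega;\mathcal K_N])^2\to1$, so $c_0\le1$. If $q<2s$, then $c_0=0$. Otherwise, (3) shows that $a+m_+$ is minimized at $v=0$, where $\nabla_vm$ must then vanish.

**Step 3: the stable case.** Set $\varepsilon_N=e^{-N\Delta_N}/(Bf_N)$ and
$$U=\omega/\varepsilon_N=e^{-N(m(\theta_N,z)-\Delta_N)}.$$
Let $\Pi_N$ be $B$ times the law of $(U,z)$, restricted to $\{a\le\bar s+1\}$. On this set, $\mathcal K_N=\{U\le1\}$.

We have $a+2(m-\Delta)_+\ge s$, with equality exactly on $Z$. Hence, for every neighborhood $V$ of $Z$,
$$\int_{z\notin V}\min(u^2,1)\,d\Pi_N\to0.\tag{8}$$

Near $Z$, we use the polar coordinates $(\varphi,a)$, where $\varphi=(j,v/|v|)$. They are independent, and $a$ has density proportional to $a^{p/2-1}e^{-Na}$. By (4), $-1/\partial_am=\alpha$ on $Z$. We use this formula to extend $\alpha$ to a neighborhood of $Z$.

Choose a box $O\times[s-\delta',s+\delta']$, with $\delta'<s$, that is a neighborhood of $Z$ and on which, for large $N$,
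$$-1/\partial_am(\theta_N,\cdot)\in[\alpha_-,\alpha_+]\subset(0,2).$$
After shrinking $O$, each ray $\varphi\in O$ meets the level $m(\theta_N,\cdot)=\Delta_N$ exactly once in the box, at a point $a_N(\varphi)$ within $\delta'/2$ of $s$.

Given $\varphi$, the variable $\zeta=N(a-a_N(\varphi))$ has a density of the form
$$p_N(\varphi)\,e^{-\zeta}\big(1+\zeta/(Na_N(\varphi))\big)^{p/2-1}.$$
The last factor is bounded on the box and tends to one uniformly for bounded $\zeta$. Also uniformly for bounded $\zeta$,
$$\log U=\zeta/\alpha(\varphi,a_N(\varphi))+o(1).$$
On the whole box, $U\ge1$ if and only if $\zeta\ge0$, and $U\le e^{\zeta/\alpha_+}$ when $\zeta\le0$.

Let $\mu_N$ be the image of $Bp_N(\varphi)\mathbf 1_O\,\mathbb P(d\varphi)$ under $\varphi\mapsto(\varphi,a_N(\varphi))$. Its mass is $1+o(1)$ times the $\Pi_N$-mass of $\{u\ge1\}$ in the box. The definition of $\Delta_N$ gives
$$\Pi_N(u>1)\le1\le\Pi_N(u\ge1)+o(1).$$
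There is no mass at $u=1$ in the box, so (8) implies that the mass of $\mu_N$ tends to one. Let $\mu$ be a limit of $\mu_N$. For bounded continuous $\psi$ that vanish for small $u$, dominated convergence gives
$$\int\psi\,d\Pi_N\to\iint\psi(e^{\zeta/\alpha(z)},z)e^{-\zeta}d\zeta\,d\mu=\iint\psi(u,z)\,\alpha(z)u^{-1-\alpha(z)}du\,d\mu.\tag{9}$$
By (8), $\mu$ is supported on $Z$. For $0<u_0<1$, the same bounds give
$$\limsup_N\int_{u\le u_0}u^2d\Pi_N\le C\int_{-\infty}^0\min\big(u_0^2,e^{2\zeta/\alpha_+}\big)e^{-\zeta}d\zeta\le C'u_0^{2-\alpha_+}.\tag{10}$$

By (9), the points $(k/T,U(z_{k,i}),z_{k,i})$ with $U>u_0$ converge to the restriction of $\mathcal P$ to $\{u>u_0\}$. That restriction has finitely many points on $[0,t_0]$, at distinct times. By (7) and (9), the part of $\xi^N$ coming from $U>u_0$, including its centering, therefore converges in $J_1$ to the corresponding part of $\xi$.

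The part coming from $U\le u_0$ is a martingale, once we discard the samples with $a>\bar s+1$, which with high probability do not occur. By (10) and Doob's inequality, its supremum is uniformly small as $u_0\to0$. The same is true for $\xi$. Hence $\xi^N\Rightarrow\xi$.

**Step 4: linearization.** Put $D^k=Y^k-\bar Y^k$ and $X^N_t=D^{\lfloor tT\rfloor}/\varepsilon_N$. Subtracting the two recursions gives
$$X^N_t=\xi^N_t-\int_0^tdJ^N_r\,X^N_{r-},\qquad J^N_t=-\sum_{k<\lfloor tT\rfloor}\sum_i\int_0^1\nabla_Y\Gamma(\bar Y^k+rD^k,z_{k,i})\,dr.$$
We stop when $|D^k|$ first exceeds $\sqrt{\varepsilon_N}$. Before then, by (7), the increments of $J^N$ are sums of terms $\omega\,(e^{-\langle\bar Y^k,g\rangle}gg^\top+o(1))$.

Recall that $B\omega\mathbf 1_Q\mathbb P\to\nu$ and $\sup_Q\omega\to0$. By Kolmogorov's inequality, $J^N$ converges uniformly in probability, up to the stopping time, to $J_t=\int_0^t\nabla^2F(\bar Y_r)dr$. Its total variation is $O_{\mathbb P}(1)$. Gronwall's inequality then gives $\sup|X^N|=O_{\mathbb P}(1)$, up to and including the stopping time. So with probability tending to one, we do not stop before $t_0$.

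Let $\tilde X^N$ solve (5) with $\xi^N$ in place of $\xi$. The solution map is $J_1$-continuous, so $\tilde X^N\Rightarrow X$. Moreover,
$$X^N-\tilde X^N=-\int dJ^N(X^N-\tilde X^N)_--\int d(J^N-J)\,\tilde X^N_-.$$
By tightness, outside an event of small probability, $\tilde X^N$ is uniformly close to a bounded step function with a bounded number of steps. The last integral therefore tends to zero uniformly in probability. A second application of Gronwall's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

Write
$$S=-\log f,\qquad R=|w|^L,\qquad I=\frac{\langle w,\nabla S\rangle}{L}=\frac{\mathbb E[G(m)\,m]}{f}.$$
The last equality is Euler's identity. We need one lemma on the dynamics and one on the geometry.

**Lemma 4.** *Let $\mathcal W_N$ be sets of weights with $\inf_{\mathcal W_N}S\to\infty$. Suppose that on $\mathcal W_N$, for fixed $c,C>0$,*
$$R/C\le S\le CR,\qquad R\le CN,\qquad I\ge cS,\qquad \mathbb E|G(m)\nabla_wm|^2\le e^{-(1+c)S}.\tag{11}$$
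*Start SGD in $\mathcal W_N$. With probability tending to one, uniformly in the starting point, its exit time $\tau$ is finite, its steps up to $\tau$ have length at most one, and*
$$H(w^k)=H(w^0)+\sum_{i<k}\eta f\,\langle\nabla H,\nabla S\rangle(w^i)+o(1)\tag{12}$$
*uniformly in $k\le\tau$. Here $H$ is $S$, $\log R$, or any coordinate of $w$.*

*Proof.* For $1\le R\le C'N$, we have $f\ge e^{-C''R}$. The region $a>A$ therefore contributes negligibly to $f$ and its first two derivatives, relative to $f$, when $A$ is a large constant. Using $G,\ell''\le\ell$ on the remaining region, we obtain
$$|\nabla S|\le CR/|w|,\qquad\|\nabla^2S\|\le CR^2.$$
In particular, $S\ge S(w)/2$ on the unit ball around any $w\in\mathcal W_N$. On that ball, the first two derivatives of each listed $H$, and also those of $1/S$, are $O(S(w)^2)$.

A step $\zeta$ from $w\in\mathcal W_N$ satisfies $\mathbb E\zeta=\eta f\nabla S$ and $\mathbb E|\zeta|^2\le\eta^2e^{-(1+c)S}$. Consider the modified chain that skips steps longer than one. Skipping changes the mean step by at most $\mathbb E|\zeta|^2$. By Taylor's formula, one step of this chain changes $H$ by
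$$\eta f\langle\nabla H,\nabla S\rangle+M+E,\qquad \mathbb EM=0,\qquad \mathbb EM^2+\mathbb E|E|\le CS^4e^{-(1+c)S}.$$

Apply this with $H=1/S$. Since $|\nabla S|\ge LI/|w|\ge c'$, the expected change is at most $-c''e^{-S}/S^2$. Summing up to the exit time gives
$$\mathbb E\sum_{k<\tau}\frac{e^{-S(w^k)}}{S(w^k)^2}\le\frac{C}{S(w^0)}\to0.$$
As $S\le CN$ on $\mathcal W_N$, this forces $\tau<\infty$. It also shows that $\mathbb E\sum_{k<\tau}S^4e^{-(1+c)S}\to0$. Up to a constant, this last sum bounds the total remainder, the variance of the martingale part, and the probability of ever skipping a step. Doob's inequality gives (12). ∎

On the event of Lemma 4, set
$$A_k=S(w^0)+\sum_{i<k}\eta f|\nabla S|^2(w^i).$$
This sequence increases in steps of size $o(1)$, and $S(w^k)=A_k+o(1)$. The bounds on $|\nabla S|$ give
$$c\le e^{A_{k+1}}-e^{A_k}\le CN^2.\tag{13}$$
Since $|\nabla S|\ge LI/|w|$ and $I>0$, (12) also gives, for $l\le k\le\tau$,
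$$-o(1)\le\log\frac{R(w^k)}{R(w^0)}\le\sum_{i<k}\frac{A_{i+1}-A_i}{I(w^i)}+o(1),\tag{14}$$
$$|w^k-w^l|\le\sum_{l\le i<k}\frac{|w^i|\,(A_{i+1}-A_i)}{L\,I(w^i)}+o(1).\tag{15}$$

**Lemma 5.** *Let $\theta$ be confident, and suppose that $\|\nabla_v^2m\|\le K$ on $\{a\le s\}$. If $\chi:=(1+K)\Delta/s\le1/8$, then $\theta$ is stable and all its tail-indices are at most $1+2\sqrt\chi$.*

*Proof.* Let $z=(j,v)$ be a minimizer for $q$, and put $r=|v|$. At $z$ we have $a+m\ge s$, $a+2m\le s+2\Delta$ and $m\ge\Delta$. These imply
$$a+m\le s+\Delta,\qquad r^2/2\ge s-2\Delta\ge3s/4.$$

For $0\le t\le r$, let $\Phi(t)$ be the value of $a+m$ at $(j,tv/r)$. Since $m>0$ on the ball, $\Phi\ge s$. Also $\Phi''\le1+K$. Hence
$$-\Delta\le\Phi(r-t)-\Phi(r)\le-t\,\Phi'(r)+(1+K)t^2/2.$$
Taking $t=\sqrt{2\Delta/(1+K)}\le r$ gives $\Phi'(r)\le\sqrt{2\Delta(1+K)}$. Therefore
$$-\frac{\langle v,\nabla_vm\rangle}{r^2}=1-\frac{\Phi'(r)}r\ge1-\sqrt{4\chi/3}>\frac12.$$
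So $\theta$ is stable, and $\alpha(z)\le(1-\sqrt{4\chi/3})^{-1}\le1+2\sqrt\chi$. ∎

We now prove the theorem.

**Step 1: a starting point.** Couple all values of $\sigma$ by scaling the same standard Gaussian vectors. For each fixed $k$, $w^k\to\hat w^k$ almost surely. A diagonal argument gives $M_N\to\infty$ such that, with high probability on $\mathcal E_\gamma$, some $k\le N$ satisfies
$$M_N<R(w^k)<\sqrt N,\qquad m_*(w^k)>\gamma R(w^k).$$
We restart the chain at the first such $k$, using the strong Markov property.

**Step 2: growth of the weights.** For a small $\rho>0$, let
$$\mathcal W_N=\{M_N/2\le R\le\rho N,\ \ m_*\ge\gamma R/2\}.$$
The constants in this step do not depend on $\rho$.

For $|v|\le1$, we have $|m(w,(j,v))-m(w,(j,0))|\le CR|v|$. So there is $r_0\in(0,1]$ such that $m\ge\gamma R/4$ on $V=\{|v|\le r_0\}$. For $\beta\in\{1,2\}$,
$$\log\mathbb E[e^{-\beta m};V]=-\beta m_*+O(1+R^2/N).\tag{16}$$
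The upper bound follows from $\mathbb Ee^{CR|v|}\le C'e^{C'R^2/N}$. For the lower bound, restrict to the worst index $j$ and to $|v|\le N^{-1/2}$.

The complement of $V$ contributes at most $e^{-Nr_0^2/4}$ to the expectations below, which is negligible when $\rho$ is small. On $V$, both $\ell(m)$ and $G(m)$ equal $e^{-m}(1+O(e^{-\gamma R/4}))$. Thus (16) gives
$$S=m_*+O(1+R^2/N),\qquad \mathbb E|G(m)\nabla_wm|^2\le e^{-3S/2}.\tag{17}$$
Jensen's inequality, under the law proportional to $e^{-m}\mathbf 1_V\mathbb P$, gives
$$I\ge\log\frac{\mathbb E[e^{-m};V]}{\mathbb E[e^{-2m};V]}-O(1)\ge S-C(1+R^2/N).$$
Hence (11) holds for small $\rho$. Along the trajectory, $1/I(w^i)\le1/A_i+C/A_i^2+C/N$.

Counting time from the restart, (14) now gives
$$\log\frac{R(w^k)}{R(w^0)}\le\log\frac{A_k}{A_0}+C\rho+o(1).$$
By (17), $A_0/R(w^0)\ge\gamma-o(1)$. Using (17) once more, we conclude that $m_*/R\ge\gamma-C\rho-o(1)$ before the exit time $\tau_1$. The last step has length at most one, so the same bound holds at $\tau_1$.

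Fix $\rho$ so that this lower bound exceeds $3\gamma/4$. The lower bound in (14) prevents $R$ from falling below $M_N/2$. The chain must therefore exit with $R=\rho N(1+o(1))$.

**Step 3: these iterates are Gaussian.** Suppose that $0<|\theta|^L=r\le2\rho$ and $m_*(\theta)\ge\gamma r/2$. Then $s\le m_*\le Cr$, so the ball has radius $O(\sqrt r)$. For small $\rho$,
$$\Delta\ge m_*-Cr^{3/2}\ge3m_*/4.$$
Taking $v=0$ in the definition of $q$ and using (3), we get
$$q\le2m_*<3\Delta\le s+2\Delta.$$
So $\theta$ is Gaussian. With $s_0=\gamma\rho/4$, the iterate at time $\tau_1$ satisfies $s\ge\Delta\ge2s_0$.

**Step 4: the smallest margin decreases to $\delta$.** Consider the compact set
$$\mathcal C=\{\theta:\ \Delta\ge\delta,\ s\ge s_0,\ |\theta|^L\le\rho e^{3\bar s/\delta}\}.$$
By the Laplace principle and compactness, the following hold uniformly on $N^{1/L}\mathcal C$.

- We have $S=Ns+o(N)$.
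- We have $I\ge\delta N/2$, because the loss concentrates on the minimizers of $a+m_+$, where $m\ge\delta$.
- The last bound in (11) holds, because $\min(a+2m_+)-s$ is continuous and is positive at every confident point.

Apply Lemma 4 from time $\tau_1$, and let $\tau$ be the exit time from $\mathcal C$. Since $A_k$ increases, $s$ stays above $2s_0-o(1)$. By (14), $\log R$ increases by at most $2\bar s/\delta+o(1)$. The exit must therefore occur through $\Delta<\delta$. The steps in $\theta$ are $o(1)$, so $\Delta(\theta^\tau)=\delta-o(1)$.

**Step 5: the time scale.** We return to the original iteration count. The restart in Step 1 occurs by time $N$, with $S=O(\sqrt N)$. Summing (13) over both stages gives
$$S(w^k)=\log k+o(N)$$
from the restart until $\tau$. In particular, $\tau_1>e^{s_0N}$, and $|\theta^k|$ is bounded away from zero once $k\ge e^{\delta N}$. Together with Steps 2–4, this proves (i) and (ii).

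For $\tau_1\le k\le\tau$, (15) gives
$$|\theta^k-\theta^\tau|\le CN^{-1}\log(\tau/k)+o(1).$$
By uniform continuity of $\Delta$, there is $c>0$ such that $\Delta(\theta^k)\le2\delta$ whenever also $k\ge\tau e^{-cN}$. Since $\Delta(\theta^{\tau_1})\ge2s_0>2\delta$, we must have $\tau_1<\tau e^{-cN}$. This proves (iii).

**Step 6: regular iterates are stable.** Let $\theta\in\mathcal C$ be $\kappa$-regular. At a minimizer of $a+m_+$, we have $0<m\le s$ and $\nabla_vm=-v$. Hence
$$\kappa|\theta|^L\le\bar s+\sqrt{2\bar s}.$$
Consider the compact subset of $\mathcal C$ on which this bound holds and $\Delta\le2\delta$. On it, A1 allows $K=C/\kappa$ in Lemma 5, so $\chi\le2(1+C/\kappa)\delta/s_0$. Lemma 5 gives the final claim. ∎

## Appendix C. Proof of Theorem 3

Let $\theta$ be confident, and put $\beta=|\nabla_xh(\theta,\cdot)|$. Since both labels are classified correctly, $\beta>0$. Let $r=m_*(\theta)/\beta$ be the distance from the clean data to the decision hyperplane.

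The minimum of $m$ over $|v|\le t$ is $\beta(r-t)$. If $\beta\ge r$, then $s=r^2/2$ and $\Delta=0$, which contradicts confidence. Hence $\beta<r$, and
$$s=\beta r-\frac{\beta^2}2,\qquad \lambda(\theta):=\frac{2s}{r^2}=1-\Big(1-\frac\beta r\Big)^2,\qquad\Delta=\beta r\big(1-\sqrt\lambda\big).$$
The number $q$ is the minimum of $t^2/2+2\beta(r-t)$ over $0\le t\le\sqrt{2s}$. So $\theta$ is Gaussian if $2\beta<\sqrt{2s}$ and stable if $2\beta>\sqrt{2s}$. In the stable case, every hardest example has
$$\alpha=\frac{\sqrt{2s}}\beta=\frac{1+\sqrt{1-\lambda}}{\sqrt\lambda}.$$
This expression is decreasing in $\lambda$, equals $2$ at $\lambda=16/25$, and satisfies $\alpha+1/\alpha=2/\sqrt\lambda$.

Uniformly on compact sets of confident points, $\operatorname{err}=e^{-Nr^2/2+o(N)}$. Theorem 2(i) then gives $\lambda_k=\lambda(\theta^k)+o(1)$. This proves (ii) and (iii). It also proves the claim about increments, since the steps in $\theta$ are $o(1)$.

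At $k=\lceil e^{\delta N}\rceil$, we have $s=\delta+o(1)$. At that time $m_*\ge\gamma|\theta|^L/2$ and $\beta\le C|\theta|^L$, so $r$ is bounded below independently of $\delta$. Thus $\lambda_k\le C\delta+o(1)$. At $k=\tau-1$, we have $\beta r\ge s\ge s_0$ and $\Delta\le2\delta$, so $1-\sqrt\lambda\le2\delta/s_0$. This proves (i).

It remains to verify the separation event for logistic regression. We use the split comparator argument of Wu et al. (2024). Write the clean margins as $\langle w,x_j\rangle$, with $|x_j|\le D$. Let $w_\star$ be a unit vector with $\langle w_\star,x_j\rangle\ge\gamma_0>0$ for all $j$.

Let $f_k$ be the $k$-th minibatch loss of the noiseless run, and let $\bar G_k\le1$ be the minibatch average of $G$. At $\hat w^k$,
$$|\nabla f_k|^2\le D^2\bar G_k,\qquad-\langle\nabla f_k,w_\star\rangle\ge\gamma_0\bar G_k.$$
For an integer $M\ge2$, put
$$u_1=\frac{\log M}{\gamma_0}\,w_\star,\qquad u_2=\frac{\eta D^2}{2\gamma_0}\,w_\star,\qquad u=u_1+u_2.$$
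Then $f_k(u_1)\le1/M$ and $2\eta\langle\nabla f_k,u_2\rangle+\eta^2|\nabla f_k|^2\le0$. By convexity,
$$|\hat w^{k+1}-u|^2\le|\hat w^k-u|^2-2\eta f_k(\hat w^k)+2\eta/M.$$
Summing gives $|\hat w^k|\le C\log M$ for $k\le M$, and $\sum_{k<M}\mathbb Ef_k(\hat w^k)\le C\log^2M$.

By Markov's inequality, with probability tending to one as $M\to\infty$, some $k<M$ has clean loss at most $M^{-1/2}$. For that $k$ and large $M$, we have $m_*(\hat w^k)\ge\frac13\log M$. It follows that $|\hat w^k|\ge(\log M)/(3D)$ and $m_*(\hat w^k)\ge|\hat w^k|/(3C)$. Almost surely this happens for infinitely many $M$, so $\mathbb P(\mathcal E_\gamma)=1$ for $\gamma=1/(4C)$. ∎
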